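# Identifiable Hyperbolic Latent Variables under an Unknown Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperbolic latent variable models are used to read hierarchies off latent distances. However, hyperbolic space is diffeomorphic to Euclidean space, so a flexible decoder can absorb any change of latent geometry. We prove that this ambiguity almost surely disappears when the decoder is drawn from an isotropic Gaussian process, even if its spectrum, the latent distribution and the noise level are all unknown. For every spectrum with $2+\delta$ finite moments, $Q+2$ observed coordinates determine whether a $Q$-dimensional latent space is hyperbolic or flat. In the hyperbolic case they also determine the decoder, up to isometry, on each connected cluster. The result extends to rough spectra, including every Matérn kernel, and gives posterior consistency at a fixed observed dimension. We also prove a local–global trade-off. For analytic spectra, $Q+1$ coordinates locate even separated clusters relative to one another, whereas for Matérn spectra no amount of data can do so.

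## 1 Introduction

A hyperbolic embedding is interpreted through its distances, which are taken to show where a hierarchy branches and how deep each point lies. Watanabe et al. [1] made the hyperbolic Gaussian process latent variable model (GP-LVM) scalable with Random Helgason–Fourier Features (RHFF), which can target any spectrum. They report that hyperbolic latents preserve global structure better than Euclidean ones, and that light spectral tails favor global structure while heavy tails favor local structure.

These findings raise a prior question: *is the latent geometry determined by the data at all?* For unrestricted decoders it is not. If $T$ is any diffeomorphism from hyperbolic to Euclidean space, then the latent $x$ with decoder $f$ and the latent $T(x)$ with decoder $f\circ T^{-1}$ produce the same observation.

Three obstacles stand in the way of showing that a Gaussian process prior removes this ambiguity. First, the observed dimension $D$ is fixed, so the Gram matrix cannot be estimated consistently. Several atlases in [1] have $D=50$ and more than $10^5$ points. Second, the change of coordinates $T$ may depend on the sampled decoder and be as rough as it is. Third, a competing explanation may use a different spectrum, and a general spectrum has no scaling law to exploit.

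We show that the geometry is nevertheless identifiable (Theorem 1). The data reveal the image of the decoder, and the latent metric can be read from the limits of the regularity of that image. How it is read depends on the spectrum.

- If some moment is infinite, the metric appears in the variance of finite differences along a suitable sequence of scales.
- If all moments are finite but the decoder is not analytic, it appears in the divergence of the Taylor series at one point.
- If the decoder is analytic, it appears in the shape of the maximal domain of holomorphic continuation.

The first two mechanisms are local and the third is global. This leads to a rigorous counterpart of the trade-off observed in [1] (Theorem 2 and Proposition 1).

## 2 Related Work

**Gaussian process latent variable models.** The GP-LVM [2, 3] was brought to hyperbolic space in [4, 1], using the kernels of [5] and features related to HyLa [6]. Whiteley et al. [7] recover latent geometry in a more general random-field model as $D\to\infty$. We keep $D$ fixed and close to $Q$.

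**Identifiability.** Nonlinear latent variable models are not identifiable in general [9]. Positive results use auxiliary variables [10], mixture priors with piecewise affine decoders [11], or analytic decoders with non-smooth source densities [12]. Syrota et al. [8] show that distances in the metric pulled back from data space are identifiable. We identify the metric of the latent space itself. For network data, latent curvature is identified in [14].

**Deformed random fields.** The closest published result is due to Anderes and Chatterjee [13], who recover a deformation of the plane from one deformed isotropic field. Their field is observed at known sites, their deformation is fixed and smooth, and their covariance has a power singularity of order below two. None of these assumptions is made here.

**Tools.** For finite smoothness we use Rényi mixing [15], the cancellation behind Alinhac's paracomposition [16], and Pólya peaks [17]. Our calculus of divergent Taylor series is in the spirit of Bender [18]. The analytic case adapts the natural-boundary argument of Steinhaus and Ryll-Nardzewski [19] to the complex crown [20, 21], and its last step is an elementary instance of the rigidity of Grauert tubes [22]. We also use Lipschitz–volume rigidity, as in [23], and Doob's consistency argument [24].

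## 3 Background

### 3.1 Latent Spaces and Features

Fix $Q\ge2$. The latent space $\mathcal M$, with origin $o$, is either the Lorentz model $\mathcal L^Q$ or $\mathbb R^Q$. For $\xi\in\mathbb S^{Q-1}$, put

$$\rho=\tfrac{Q-1}2,\quad B(x,\xi)=-\log\bigl(-\langle x,(1,\xi)\rangle_{\mathcal L}\bigr)\ \text{ on }\mathcal L^Q;\qquad \rho=0,\quad B(x,\xi)=\xi\cdot x\ \text{ on }\mathbb R^Q.$$

A *spectrum* is a probability measure $p$ on $[0,\infty)$, other than $\delta_0$ in the Euclidean case. A *model* is a pair $(\mathcal M,p)$. Its feature map takes values in $\mathcal H=L^2(p\otimes d\xi;\mathbb R^2)$:

$$\psi(b)(\lambda)=e^{\rho b}(\cos\lambda b,\ \sin\lambda b),\qquad \Psi(x)(\lambda,\xi)=\psi(B(x,\xi))(\lambda).$$

The kernel $\langle\Psi(x),\Psi(z)\rangle=k(d(x,z))$ is isotropic [25, Ch. IV; 1, Prop. 1], and RHFF is its Monte Carlo approximation. The *prior* is the law of $f=(f_1,\dots,f_D)$, where $f_i(x)=W_i(\Psi(x))$ for independent white noises $W_i$ on $\mathcal H$.

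The prior is invariant under isometries, so any fixed point can serve as the origin. In normal coordinates there, $B(v,\xi)=\xi\cdot v+O(|v|^2)$ is analytic uniformly in $\xi$, and on bounded sets

$$|\partial_v^{\,l}\Psi(v)(\lambda,\xi)|\le C_l(1+\lambda)^l. \tag{1}$$

Fix a compact set $J$ with $p(J)>0$, avoiding $0$ in the Euclidean case, and let $\Psi^0$ be the restriction of $\Psi$ to $\lambda\in J$. It is a real-analytic immersion.

### 3.2 Spectra

Let $\omega(r)^2=2(1-k(r))$. The function $\omega$ is subadditive and is bounded below on every $[r_0,\infty)$ with $r_0>0$.

**Definition 1.** A spectrum is *differentiable*, with exponent $\alpha=1$, if $\int\lambda^{2+\delta}dp<\infty$ for some $\delta>0$. It is *rough*, with exponent $\alpha\in(0,1)$, if $\int\lambda^2dp=\infty$ and

$$\omega(s)\le C(s/r)^\alpha\,\omega(r)\qquad(0<s\le r\le2). \tag{2}$$

It is *admissible* if it is differentiable or rough. It is *analytic* if $\int e^{\tau\lambda}dp<\infty$ for some $\tau>0$.

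A differentiable spectrum has $\omega(r)\sim cr$ with $c>0$, so it also satisfies (2). A rough one has $\omega(r)/r\to\infty$ by Fatou's lemma. By Kolmogorov's criterion, $f$ is locally $C^\gamma$ for every $\gamma<\alpha$, and also for every $\gamma<s$ when $\int\lambda^{2s}dp<\infty$.

The heat, HyLa and truncated spectra of [1] are analytic. The Matérn spectrum is differentiable for $\nu>1$. It is rough with $\alpha=\nu$ for $\nu<1$, and with any $\alpha<1$ for $\nu=1$.

### 3.3 The Latent Variable Model

A *parameter* is a triple $\theta=(f,P,\beta)$, where the latent law $P$ has a density on $\mathcal M$ and $\beta\in(0,\infty]$. Given $\theta$, the data are i.i.d.:

$$x_n\sim P,\qquad y_n\sim\mathcal N(f(x_n),\beta^{-1}I).$$

We call $P$ *regular* if its density is continuous and positive on an open set $U$, vanishes elsewhere, and is at most $Ke^{-d(o,x)^2/K}$ for some $K$. Examples are the latent prior of [1] and the uniform law on a bounded neighborhood of an embedded tree.

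**Definition 2.** Random parameters $\theta,\theta'$ for two models, defined on one probability space, are *indistinguishable* if the laws of $f$ and $f'$ are absolutely continuous with respect to their priors, and $\theta,\theta'$ almost surely give the same law of $y_1$.

No independence is assumed. In particular, $f'$, $P$ and $P'$ may all be chosen after seeing $f$.

## 4 Identifiability of the Latent Geometry

**Theorem 1.** *Let $(\mathcal L^Q,p)$ and $(\mathcal M',p')$ have admissible spectra, let $\alpha$ be the smaller exponent, and suppose $\alpha D>Q+1$. Let $\theta,\theta'$ be indistinguishable, with regular latent laws. Then $\mathcal M'=\mathcal L^Q$. Almost surely, $\beta=\beta'$ and there is a map $T:U\to\mathcal L^Q$ with*

$$f=f'\circ T\ \text{ on }U,\qquad T_\#P=P',$$

*whose restriction to each connected component of $U$ extends to an isometry of $\mathcal L^Q$.*

*Proof.* We match the latent spaces through the data (§A), show that the matching is infinitesimally a similarity or continue it analytically (§B, §C), and integrate (§D). ∎

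**Discussion.** For differentiable spectra the condition reads $D\ge Q+2$. For the Matérn kernel with $\nu=1/2$ and $Q=2$ it reads $D\ge7$.

The first condition is within one of optimal. Let $D\le Q$ and take any differentiable spectrum. The pair $(f(o),df(o))$ is a nondegenerate Gaussian, so the support of the prior contains a map that vanishes and is a submersion at $o$. With positive probability, $f$ therefore maps a submersion chart onto a fixed ball about $0$. The uniform law on that ball is then $f_\#P$ for a regular $P$, in either geometry.

**Corollary 1.** *Put a prior on countably many admissible models, hyperbolic or Euclidean, each with $\alpha D>Q+1$. Given the model, draw $f$ from its prior, and draw $(P,\beta)$ in any way such that $P$ is regular and $U$ is connected. Almost surely, as $N\to\infty$, the posterior probability of the true latent space tends to one. If that space is hyperbolic, then for every bounded measurable function $h$ of the distances among $x_1,\dots,x_n$,*

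$$\mathbb E[h\mid y_1,\dots,y_N]\longrightarrow\mathbb E[h\mid\theta,y_1,\dots,y_n].$$

*Without noise, the limit is the true value of $h$.*

*Proof.* See §E. ∎

Thus the posterior eventually knows as much about latent distances as an oracle that is given the decoder.

## 5 The Local–Global Trade-off

Theorem 1 allows different clusters to be moved by different isometries. Whether this can happen depends on the spectral tail.

**Theorem 2.** *Let $(\mathcal L^Q,p)$ have an analytic spectrum, let $(\mathcal M',p')$ have a differentiable spectrum, and let $D\ge Q+1$. If $\theta,\theta'$ are indistinguishable, then $\mathcal M'=\mathcal L^Q$. Almost surely, $\beta=\beta'$ and a single isometry $T$ satisfies $T_\#P=P'$ and $f=f'\circ T$ on all of $\mathcal L^Q$.*

*Proof.* The features continue holomorphically to a tube around $\mathcal L^Q$, the data determine that tube, and the Schwarz lemma gives the metric. See §C. ∎

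**Proposition 1.** *Fix a Matérn kernel on $\mathcal L^Q$, any finite $D$ and any $\beta$. Draw $f$ from the prior, and let $P$ be uniform on two unit balls whose centers are at distance $r>2$. The laws of the infinite sequence $(y_n)$ for different $r$ are mutually absolutely continuous. Hence $r$ cannot be estimated consistently.*

*Proof.* See §E. ∎

**Discussion.** Theorem 2 needs no regularity of the latent density, and its bound on $D$ is sharp by the example in §4. Under the heat spectrum, an arbitrarily small patch of data fixes the whole decoder. Under a Matérn spectrum, distances within a connected lineage are identified, but the distance between two separated clusters is not.

## 6 Conclusion

In a hyperbolic GP-LVM, the sign of the curvature and the latent metric are properties of the data distribution. Identifying them requires no knowledge of the spectrum and, for differentiable spectra, only two spare observed coordinates.

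**Limitations.** The results assume a well-specified Gaussian process prior and give no convergence rate. They concern the exact kernel and the Bayesian posterior, and do not cover finitely many random features or the joint MAP estimate used in [1]. For non-analytic differentiable spectra at $D=Q+1$, we prove only the infinitesimal statement (Proposition 2).

## A Matching the Two Latent Spaces

In §A and §B, either space may be hyperbolic or Euclidean, $\theta,\theta'$ are indistinguishable, and $\alpha D>Q$. Primes refer to the second model.

### A.1 Near Collisions

**Lemma 1.** *Let $0<\kappa<D-Q/\alpha$ and fix $x$. Under the prior, for $r\le1$ and $\epsilon>0$,*

$$\Pr\bigl(\exists z:\ r\le d(x,z)\le2r,\ |f(z)-f(x)|\le\epsilon\bigr)\le C(\epsilon/\omega(r))^\kappa .$$

*If $z$ instead ranges over the points of a unit ball with $d(x,z)\ge1$, the probability is at most $C\epsilon^\kappa$, uniformly in the ball.*

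*Proof.* Let $Y(v)=(f(\exp_x rv)-f(x))/\omega(r)$ for $1\le|v|\le2$. By (2) and subadditivity, its coordinates have variance bounded below, and $\mathbb E|Y(v)-Y(\tilde v)|^2\le C|v-\tilde v|^{2\alpha}$. For $\gamma<\alpha$, its $\gamma$-Hölder norm therefore has Gaussian tails, uniformly in $r$.

Put $\eta=\epsilon/\omega(r)$, which we may assume is small. The Hölder norm exceeds $\log(1/\eta)$ with probability $O(\eta^D)$. Otherwise, the event forces $|Y|\le2\eta\log(1/\eta)$ at a point of a net of mesh $\eta^{1/\gamma}$. This has probability $O(\eta^{D-Q/\gamma}\log^D(1/\eta))$. Take $\gamma$ close to $\alpha$. The second claim is proved in the same way, without rescaling. ∎

### A.2 The Matching Map

Since $\alpha D>Q$, the images of $f$ and $f'$ are Lebesgue-null. If $\beta\ne\beta'$, dividing characteristic functions would express one of $f_\#P$, $f'_\#P'$ as a Gaussian convolution, which has a density. Hence $\beta=\beta'$ and $f_\#P=f'_\#P'$.

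By Lemma 1 and Fubini's theorem, almost every point is alone in its fiber under $f$, and likewise under $f'$. So for $P$-almost every $x$ there is a unique $T(x)$ with $f'(T(x))=f(x)$. This map is injective off a null set and satisfies $T_\#P=P'$.

Given $(\theta,\theta')$, draw $x\sim P$ and set $x'=T(x)$. Since $P$ and $P'$ have densities,

$$\text{each of }(f,x)\text{ and }(f',x')\text{ is absolutely continuous with respect to prior}\otimes\text{volume}. \tag{3}$$

Thus a property that holds almost surely at each fixed point also holds at $x$ and at $x'$.

### A.3 Graph Coordinates

Suppose both spectra are differentiable. Write $F=(f_1,\dots,f_Q)$ and $g=f_{Q+1}$. By (3), $dF(x)$ is invertible. Let $\sigma$ be the local inverse of $F$ that sends $y=F(x)=F'(x')$ to $x$, and define

$$u=g\circ\sigma,\qquad N(w)=|dF(x)^{-1}w|\quad(w\in\mathbb R^Q).$$

Cover the regular sets of $F$ and $F'$ by countably many open sets $O_i$ and $O'_j$ on which these maps are diffeomorphisms. On $O_i\cap T^{-1}O'_j$ we have $T=\sigma'\circ F$, and on its image under $F$ we have $f\circ\sigma=f'\circ\sigma'$. The Lebesgue density theorem and continuity of translations in $L^1$ give three facts.

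- **(G1)** Almost surely, $y$ is a density point of $\{f\circ\sigma=f'\circ\sigma'\}$.
- **(G2)** For fixed $w$, the probability that $u(y+hw)=u'(y+hw)$ tends to one as $h\to0$.
- **(G3)** The approximate differential of $T$ at $x$ is $dF'(x')^{-1}dF(x)$.

### A.4 Sobolev Regularity

Call $T$ *Sobolev* if $\zeta\circ T\in W^{1,1}_{\rm loc}(U)$ for every bounded Lipschitz $\zeta:\mathcal M'\to\mathbb R$. In that case $T$ is approximately differentiable almost everywhere, its difference quotients converge locally in measure, and the weak and approximate derivatives of $\zeta\circ T$ agree [26].

**Lemma 2.** *Suppose $\alpha D>Q+1$, the latent laws are regular, and $\omega(h)\le C\omega'(h)$ along a sequence $h\to0$. Then $T$ is almost surely Sobolev.*

*Proof.* Use global normal coordinates. Fix a rational ball $O$ and an integer $K$. Restrict to the event on which the density of $P$ is at least $1/K$ on the doubled ball, the density of $P'$ is at most $Ke^{-d'(o,\cdot)^2/K}$, and the Radon–Nikodym densities at $f,f'$ are at most $K$. Countably many such choices suffice.

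Let $z$ be uniform on $O$ and put $z_h=z+he$ for a coordinate vector $e$. On this event, the laws of $(f',Tz)$ and $(f',Tz_h)$ are bounded by a multiple of $\text{prior}\otimes e^{-d'(o,\cdot)^2/K}\text{vol}$.

Choose $\kappa$ in Lemma 1 with $\alpha\kappa>1$, and a small $\eta>0$. For $1\le t\le1/h$, the event $d'(Tz,Tz_h)\ge th$ implies one of the following.

1. $|f(z_h)-f(z)|>t^\eta\omega'(h)$. This has probability $O(e^{-ct^{2\eta}})$.
2. $Tz_h$ lies outside the ball of radius $R=C_1\sqrt{\log(1/h)}$ about $o$. For large $C_1$ this has probability $O(h^2)=O(t^{-2})$.
3. Inside that ball, $f'$ returns within $t^\eta\omega'(h)$ of $f'(Tz)$ at distance at least $th$ from $Tz$.

For the third event, apply Lemma 1 to dyadic annuli and to $e^{O(R)}=O(h^{-\eta})$ unit balls. By (2), its probability is at most

$$Ct^{(\eta-\alpha)\kappa}+Ch^{-\eta}(t^\eta h^\alpha)^\kappa\le Ct^{-\alpha\kappa+\eta(\kappa+1)}.$$

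Hence, for some $q>1$, the restricted expectation of $\min(d'(Tz,Tz_h),1)^q$ is $O(h^q)$. By Fatou's lemma, almost surely the difference quotients of every $\zeta\circ T$ are bounded in $L^q(O)$ along a subsequence. A weak limit is the weak derivative. ∎

## B Infinitesimal Rigidity

**Proposition 2.** *Suppose the spectra are not both analytic. Assume either that both are differentiable and $D\ge Q+1$, or that $\alpha D>Q+1$ and the latent laws are regular. Then neither spectrum is analytic, and there is a constant $a>0$ such that, almost surely and almost everywhere, the approximate differentials of $T$ and $T^{-1}$ multiply all lengths by $a$ and $1/a$. Under the second assumption, both maps are Sobolev.*

For differentiable spectra, the last claim follows from Lemma 2, and by (G3) the claim on differentials amounts to $N'=aN$. After one lemma, we treat three cases.

### B.1 Small Scales Are Asymptotically Independent

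Fix an integer $l\ge1$, scales $h_j\to0$ and numbers $\omega_j>0$. Identify tangent spaces by an orthonormal frame, and put

$$Z_j(v)=\frac1{\omega_j}\sum_{i=0}^l(-1)^i\binom li f\bigl(\exp_x(ih_jv)\bigr).$$

**Lemma 3.** *Assume $h_j^l/\omega_j\to0$. Assume that, under the prior at a fixed point, $\mathbb E|Z_j(v)-Z_j(\tilde v)|^2\le C|v-\tilde v|^{2\alpha}$ on bounded sets, and each coordinate of $Z_j(v)$ has variance tending to $V(|v|)$. Let $(f,x)$ satisfy (3). Then, for any random $c\in\mathbb R^D$, any random $v_j\to v$ in probability, and any bounded random variable $Y$,*

$$\mathbb E\bigl[Ye^{\mathrm i\,c\cdot Z_j(v_j)}\bigr]\to\mathbb E\bigl[Ye^{-|c|^2V(|v|)/2}\bigr].$$

*Proof.* The Gaussian processes $Z_j$ are tight for locally uniform convergence, and tightness survives an absolutely continuous change of measure. We may therefore replace $v_j$ by $v$ and approximate $(v,c)$ by simple random variables. After absorbing indicators into $Y$, we may take $(v,c)$ deterministic.

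Conditioning on $(f,x)$ and using (3), we reduce to a fixed $x$, to $f$ drawn from the prior, and to an integrable function $Y$ of the white noises. The variables $\exp(\mathrm i\sum_nW_n(\zeta_n))$, with each $\zeta_n$ supported on bounded frequencies, span a dense subspace of $L^1$. For these the claim holds, because (1) makes the covariance of $Z_j(v)$ with $W_n(\zeta_n)$ of order $h_j^l/\omega_j$. ∎

Consequently, if two such expressions, one for each model, differ by a term tending to zero in probability, then their limiting variances agree almost surely.

We also use the following observation. If $V,V'$ are continuous, vanish at $0$, and are not both identically zero, then

$$\text{at most one }a>0\text{ satisfies }V(t)=V'(at)\text{ for all }t\ge0. \tag{4}$$

Indeed, two values would make $V'$ invariant under a nontrivial dilation, and hence zero.

### B.2 A Rough Spectrum

Suppose at least one spectrum is rough. Exchanging the models if necessary, choose $h_j\to0$ with $\omega(h_j)\le\omega'(h_j)=:\omega_j$. By Lemma 2, $T$ is Sobolev. Let $A$ be its approximate differential at $x$.

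Take $l=1$. Then $h_j/\omega_j\to0$, and (2) gives the increment bound of Lemma 3 for both models. By the Arzelà–Ascoli theorem, the variances converge along a subsequence to continuous functions $V,V'$ with $V'(1)=1$. Subadditivity and (2) give $V'(t)>0$ for all $t>0$.

In coordinates, $f(x+hv)-f(x)=f'(T(x+hv))-f'(x')$ with probability tending to one, and the difference quotient of $T$ tends to $Av$ in probability. Lemma 3 gives $V(|v|)=V'(|Av|)$, first for rational $v$ and then for all $v$.

If $V\equiv0$, then $A=0$ almost everywhere and $T$ is locally constant, which contradicts injectivity. So, by (4), $|Av|=a|v|$ for a constant $a>0$. Moreover $V(1)=V'(a)>0$, so $\omega'(h_j)\le C\omega(h_j)$. Thus both spectra are rough, and the same argument applies to $T^{-1}$.

### B.3 Finitely Many Moments

Now let both spectra be differentiable, and suppose

$$\nu=\sup\Bigl\{s:\int\lambda^{2s}\,d(p+p')<\infty\Bigr\}$$

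is finite. Since $\nu>1$, we can choose a non-integer $\gamma\in(1,\nu)$ with $\gamma^*:=\gamma-1+\min(\gamma,2)>\nu$. Fix $1<\nu_-<\nu<\nu_+<\gamma^*$ and an integer $l>\gamma^*$.

**Choice of scales.** Let $H(L)=(p+p')([L,\infty))$. Then $H(L)L^{2\nu_-}\to0$, while $H(L)L^{2\nu_+}$ is unbounded. Choose $\tilde L_j\to\infty$ at which the latter function attains its maximum over $[1,\tilde L_j]$. Let $L_j$ maximize the former over $[\tilde L_j,\infty)$. Then

$$H(sL_j)\le H(L_j)\max(s^{-2\nu_-},s^{-2\nu_+})\qquad(sL_j\ge1). \tag{5}$$

Put $h_j=1/L_j$ and $\omega_j^2=H(L_j)$, so that $h_j^{\nu_+}/\omega_j\to0$.

Along a subsequence, the measures $p(L_j\,\cdot)/\omega_j^2$ and $p'(L_j\,\cdot)/\omega_j^2$ converge vaguely on $(0,\infty)$ to $p_\infty$ and $p'_\infty$. By (5) no mass escapes to infinity, so the limits are not both zero.

Write $s=h_j(1+\lambda)$. By (1), the $l$-th difference of a feature is $O(\min(s^l,1))$, and its gradient in $v$ is $O(\min(s^l,s))$. Frequencies $\lambda\le1$ contribute $O(h_j^{2l}/\omega_j^2)\to0$, and (5) controls the rest. Hence Lemma 3 applies to both models, with

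$$V(|v|)=\iint\bigl|1-e^{\mathrm is\xi\cdot v}\bigr|^{2l}\,p_\infty(ds)\,d\xi$$

and the analogous $V'$. These functions are not both zero.

**Straightening the graph.** Use normal coordinates at $x$. Put

$$c=(-\nabla u(y),1,0,\dots,0),\qquad G=c\cdot f,\qquad z(t)=\sigma(y+tw),\qquad v=dF(x)^{-1}w.$$

Then $\nabla G(0)=0$, and $G(z(t))-u(y+tw)$ is affine in $t$.

Write $G=G_0+G_1$, where $G_0$ is the Taylor polynomial of degree $\lfloor\gamma\rfloor$. We have $|\nabla G_0(z)|=O(|z|)$ and $|\nabla G_1(z)|=O(|z|^{\gamma-1})$. Also $z(t)=z_0(t)+O(t^\gamma)$ for a polynomial $z_0$, and $z(t)=tv+O(t^{\min(\gamma,2)})$. Therefore

$$G(z(t))-G(tv)=G_0(z_0(t))-G_0(tv)+O(t^{\gamma^*}).$$

The $l$-th difference of a polynomial is $O(h_j^l)$. So the $l$-th difference of $t\mapsto u(y+tw)$, divided by $\omega_j$, equals $c\cdot Z_j(v)+o(1)$.

The same holds for $u'$, with the same $c$ by (G1). By (G2) and Lemma 3, $V(N(w))=V'(N'(w))$ for rational $w$, and hence for all $w$. Now (4) gives $N'=aN$. An analytic $p$ would have $p_\infty=0$, forcing $V=V'=0$, and likewise for $p'$. So neither spectrum is analytic.

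### B.4 All Moments Finite

Both decoders are now smooth. By (G1), $u$ and $u'$ have the same Taylor series at $y$. We measure the divergence of this series by a radius of convergence at an infinitesimal scale.

**Tame germs.** Fix an infinite set $\mathcal N$ of integers and numbers $r_n\to\infty$ for $n\in\mathcal N$. Let $\eta$ be a smooth germ on $\mathbb R^q$ with values in a Hilbert space, and let $\eta_j$ be its homogeneous Taylor terms. Let $\mathcal D\subset\mathbb C^q$ be open, convex and balanced. Call $\eta$ *tame on $\mathcal D$* if the polynomials

$$r_n^{1-j}\eta_j\qquad(n\in\mathcal N,\ 1\le j\le n)$$

are uniformly bounded on each compact subset of $\mathcal D$. For $q=1$, the *tame radius* is the supremum of the radii of the discs on which $\eta$ is tame.

If $\eta$ is tame, then $\eta^{[n]}=\sum_{j=1}^nr_n^{1-j}\eta_j$ converges locally uniformly to the linear map $\eta_1$. Indeed, each term with $j\ge2$ tends to zero, and dilating the compact set gives a geometric majorant. Conversely, by Cauchy's estimates, $\eta$ is tame if the $\eta^{[n]}$ are the $n$-jets of holomorphic maps that, on each compact subset, are defined and uniformly bounded for large $n$. This gives three rules.

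- **(T1)** Analytic germs are tame on $\mathbb C^q$, because $r_n\to\infty$.
- **(T2)** If $\eta$ is tame on $\mathcal D$ and $\zeta$ is tame on a set containing $\eta_1(\mathcal D)$, then $\zeta\circ\eta$ is tame on $\mathcal D$. Use the maps $\zeta^{[n]}\circ\eta^{[n]}$.
- **(T3)** If a local diffeomorphism $\eta$ is tame on $\mathcal D$, its inverse is tame on $\eta_1(\mathcal D)$. Use the inverses of the $\eta^{[n]}$, which exist on compact subsets for large $n$ because $\eta^{[n]}\to\eta_1$ locally in $C^1$.

The bounds are uniform over uniformly tame families, provided in (T3) that $\eta_1^{-1}$ is uniformly bounded.

**Lemma 4.** *Let $\ell\in(0,\infty]$ be the tame radius of $\psi$, viewed as an $L^2(p;\mathbb R^2)$-valued germ at $0$. For fixed $x$ and $w\ne0$, almost surely under the prior, $t\mapsto u(y+tw)$ has tame radius $\ell/N(w)$.*

*Proof.* Take $x=o$ and use normal coordinates.

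*Lower bound.* By (T1) and (T2), applied uniformly in $\xi$, the map $\Psi$ is tame on the ball of radius $\ell$ in $\mathbb C^Q$. On the unit sphere of $\mathbb C^Q$, the squared supremum of a homogeneous polynomial of degree $j$ is at most $(j+1)^Q$ times its mean square. By Chebyshev's inequality and the Borel–Cantelli lemma, the $j$-th Taylor term of $f$ almost surely has supremum $O((j+1)^{Q+1}\sup\|\Psi_j\|)$. So $f$ is tame on the same ball. By (T3) and (T2), $u$ is tame on the image of that ball under $dF(x)$.

*Upper bound.* Condition on $F$, and put $z(t)=\sigma(y+tw)$ and $v=dF(x)^{-1}w$. Suppose $g\circ z$ is tame on the disc of radius $R$ with positive conditional probability. We show that $\ell\ge R|v|$.

The Taylor coefficients of $g\circ z$ are centered Gaussians, and their standard deviations are the norms of the coefficients of $\Theta=\Psi\circ z$. Gaussian variables that are simultaneously bounded with positive probability have bounded variances. Hence $\Theta$ is tame on that disc.

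Choose a bounded linear map $L$ such that $L\Psi^0$ is a local analytic diffeomorphism. Then $z=(L\Psi^0)^{-1}\circ(L\Psi^0\circ z)$ is tame on the disc. So are the germs $b_\xi(t)=B(z(t),\xi)$, uniformly in $\xi$, and $b_\xi$ has derivative $\xi\cdot v$.

Fix $R_1<R$ and $0<\epsilon<1$, and let $\xi$ range over the cap $\xi\cdot v\ge(1-\epsilon)|v|$. Let $t_\xi$ be the inverse germ of $b_\xi$. By (T3), for large $n$ the polynomial $t_\xi^{[n]}$ maps the disc of radius $(1-\epsilon)^2R_1|v|$ into the disc of radius $R_1$. The composition $\Theta^{[n]}(t_\xi^{[n]})(\cdot,\xi)$ has $n$-jet $\psi^{[n]}$.

By Minkowski's inequality, $\sup_{|t|\le R_1}\|\Theta^{[n]}(t)(\cdot,\xi)\|$ is bounded in $L^2(d\xi)$, uniformly in $n$. Apply Cauchy's estimates and average over the cap. This shows that $\psi$ is tame on the disc of radius $(1-\epsilon)^2R_1|v|$. Let $\epsilon\to0$ and $R_1\to R$. ∎

**Choice of scales.** The $n$-th Taylor coefficient of $\psi$ has norm

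$$m_n=\frac1{n!}\Bigl(\int(\rho^2+\lambda^2)^n\,dp\Bigr)^{1/2},$$

and $p$ is analytic exactly when $m_n^{1/n}$ is bounded. So the sequence $r_n=\max(m_n,m'_n)^{1/(n-1)}$, $n\ge2$, is unbounded. Let $\mathcal N$ be its set of record times.

For $n\in\mathcal N$ and $2\le j\le n$ we have $r_n^{1-j}\max(m_j,m'_j)\le1$, with equality at $j=n$. Thus $\min(\ell,\ell')=1$. Lemma 4 and (3) give $\ell/N(w)=\ell'/N'(w)$ for all rational $w\neq0$. Hence both radii are finite, neither spectrum is analytic by (T1), and $N'=(\ell'/\ell)N$. This completes the proof of Proposition 2. ∎

## C Proof of Theorem 2

By Proposition 2, $p'$ is also analytic. Sections C.1 and C.2 apply to an analytic spectrum on either space.

### C.1 Continuation of the Features

For $\mathbb R^Q$, put $\Xi=\mathbb C^Q$ and $\tau(z)=|\operatorname{Im}z|$.

For $\mathcal L^Q$, let $\Xi$ be the *crown*: the set of $z\in\mathbb C^{Q+1}$ with $\langle z,z\rangle_{\mathcal L}=-1$ and future timelike real part. Its points are $z=\cos\tau\,x+\mathrm i\sin\tau\,v$, where $x\in\mathcal L^Q$, $v$ is a unit tangent vector at $x$, and $\tau=\tau(z)\in[0,\pi/2)$. If $\vartheta$ is the unit tangent vector at $x$ pointing to $\xi$, then

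$$-\langle z,(1,\xi)\rangle_{\mathcal L}=e^{-B(x,\xi)}\bigl(\cos\tau-\mathrm i\sin\tau\,\langle v,\vartheta\rangle\bigr). \tag{6}$$

In both cases $B(\cdot,\xi)$ is holomorphic on $\Xi$, and

$$\tau(z)=\max_\xi|\operatorname{Im}B(z,\xi)|,\qquad|\Psi(z)(\lambda,\xi)|^2=e^{2\rho\operatorname{Re}B}\cosh(2\lambda\operatorname{Im}B). \tag{7}$$

Let $\tau_p=\sup\{\tau:\int e^{2\tau\lambda}dp<\infty\}$, capped at $\pi/2$ in the hyperbolic case. The *tube* $\Omega=\{\tau(z)<\tau_p\}$ is connected. By (7), $\Psi$ is a holomorphic map from $\Omega$ to $\mathcal H_{\mathbb C}$, and it has infinite norm wherever $\tau(z)>\tau_p$. The expansion of $W_i(\Psi(z))$ in an orthonormal basis converges almost surely in $L^2_{\rm loc}(\Omega)$, and hence locally uniformly. So $f$ is holomorphic on $\Omega$.

**Lemma 5.** *The map $\Psi^0$ is a proper, injective, holomorphic immersion of $\Xi$.*

*Proof.* If $\Psi^0(z)=\Psi^0(w)$, then $e^{(\rho+\mathrm i\lambda)B}$ agrees at $z$ and $w$ for some $\lambda\in J$ and all $\xi$. The sphere is connected, so $B(z,\xi)-B(w,\xi)$ is constant in $\xi$. In the Euclidean case this gives $z=w$. In the hyperbolic case it gives $z=cw$ with $c^2=1$, and $c=1$ because the real parts are future timelike. Similarly, a tangent vector annihilated by every $dB(\cdot,\xi)$ is zero.

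Suppose $\Psi^0(z_n)$ converges in norm. In the hyperbolic case, $\vartheta$ is uniform under the measure $e^{2\rho B(x,\xi)}d\xi$. So (6) and (7) give

$$\|\Psi^0(z)\|^2\ge p(J)\int(\cos^2\tau+\sin^2\tau\,\vartheta_1^2)^{-\rho}\,d\vartheta\ge p(J).$$

The integral diverges as $\tau\to\pi/2$, because $2\rho\ge1$. Thus $\tau(z_n)$ stays away from $\pi/2$. If the base points $x_n$ tended to an ideal point, the features would tend to zero almost everywhere, contradicting the lower bound.

In the Euclidean case, the squared norm is at least $p(J)$ and diverges as $|\operatorname{Im}z|\to\infty$. If $\operatorname{Im}z_n$ converges and $\operatorname{Re}z_n\to\infty$, then $\Psi^0(z_n)\to0$ weakly, because Fourier transforms of absolutely continuous measures on $\mathbb S^{Q-1}$ vanish at infinity. This is again a contradiction. In both cases, $z_n$ has a convergent subsequence. ∎

**Lemma 6.** *Let $\sigma$ be a holomorphic germ, at the center of a polydisc $\Delta$, with values in $\Omega$. If $\Psi\circ\sigma$ extends holomorphically to $\Delta$, then $\sigma$ extends to a holomorphic map $\Delta\to\Omega$.*

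*Proof.* Let $\Theta^0$ be the restriction of the extension to frequencies in $J$. Consider the set of points of $\Delta$ near which $\Theta^0=\Psi^0\circ\sigma$ for a holomorphic $\sigma$ with values in $\Xi$. Such a $\sigma$ is unique by injectivity. The set is open and nonempty.

Let $y_n\to y$ with $y_n$ in the set. By Lemma 5, $\sigma(y_n)$ converges to some $z\in\Xi$. Choose a bounded linear map $L$ such that $L\Psi^0$ is biholomorphic near $z$. The map $(L\Psi^0)^{-1}L\Theta^0$ is holomorphic near $y$ and agrees with $\sigma$ near $y_n$ for large $n$. By the identity theorem, $y$ belongs to the set. Hence $\sigma$ extends to $\Delta$.

On each bounded frequency range, the given extension equals $\Psi\circ\sigma$. So $\|\Psi\circ\sigma\|<\infty$, and therefore $\tau\circ\sigma\le\tau_p$. The maximum principle for the harmonic functions $\operatorname{Im}B(\sigma(\cdot),\xi)$ makes this inequality strict. ∎

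### C.2 The Data Determine the Tube

Let $X=\{z\in\Omega:dF(z)\text{ is invertible}\}$. It is almost surely the complement of a proper analytic subset, and hence connected. For $z\in X$, let $\sigma_z$ be the local inverse of $F$ through $z$, and let $u_z$ be the germ of $g\circ\sigma_z$ at $F(z)$. Write $\mathcal O$ for the space of germs of holomorphic functions on $\mathbb C^Q$, with its sheaf topology.

**Lemma 7.** *Almost surely, $z\mapsto u_z$ is a homeomorphism of $X$ onto a connected component of $\mathcal O$.*

*Proof.* The map is continuous and open. Condition on $F$, and let $S$ consist of the points of $X$ in a fixed countable dense subset of $\Omega$.

*Injectivity.* Suppose $u_z=u_w$ with $z\ne w$. Moving both points slightly, we may assume $z\in S$. There are countably many pairs of distinct points $z\in S$, $w\in X$ with $F(z)=F(w)$. For each pair, the event $g(z)=g(w)$ has probability zero by Lemma 5.

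*Closed image.* Fix $z\in S$ and a rational $r>0$. The Taylor coefficients $a_{\mathbf j}$ of $u_z$ are Gaussian, and their $L^2$ norms are the norms of the coefficients of $\Psi\circ\sigma_z$. If $\sup_{\mathbf j}|a_{\mathbf j}|(2r)^{|\mathbf j|}$ is finite with positive probability, the same bound holds for these norms. In that case Lemma 6 extends $\sigma_z$ to the polydisc of radius $2r$. So, almost surely, for all such pairs $(z,r)$: if $u_z$ extends to radius $3r$, then $\sigma_z$ extends to radius $2r$.

Now let a germ at $y$ lie in the closure of the image. Represent it by a function $\tilde u$ on the polydisc of radius $4r$ about $y$, with $r$ rational. Some $u_z$ with $z\in S$ is a germ of $\tilde u$ at a point within $r$ of $y$. Then $\sigma_z$ extends to a polydisc containing $y$, on which $F\circ\sigma_z=\mathrm{id}$ and $g\circ\sigma_z=\tilde u$. The given germ is therefore $u_{\sigma_z(y)}$. ∎

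### C.3 The Tube Determines the Metric

By (G1) and analyticity, $f\circ\sigma=f'\circ\sigma'$ near $y$. In particular $u_x=u'_{x'}$. Since $X'$ is connected, all germs $u'_z$ lie in the component given by Lemma 7. This defines a continuous map $\chi:X'\to X$ with $F\circ\chi=F'$ and $\chi(x')=x$. It is holomorphic, and $f\circ\chi=f'$ by the identity theorem.

Each function $B(\chi(\cdot),\xi)$ takes values in the strip $|\operatorname{Im}b|<\tau_p$, which is conformally a disc. By Riemann's removable singularity theorem and the maximum principle, it extends to $\Omega'$ with values in the same strip. Finitely many directions $\xi$ determine the coordinates of $\chi$. Hence $\chi$ extends to a holomorphic map $\Omega'\to\Omega$. It is real near $x'$, so it maps $\mathcal M'$ into $\mathcal L^Q$.

A unit-speed geodesic $\Gamma$ of $\mathcal M'$ continues to complex times, with $\tau(\Gamma(t))=|\operatorname{Im}t|$. Thus $t\mapsto B(\chi(\Gamma(t)),\xi)$ maps the strip of half-width $\tau_{p'}$ into the strip of half-width $\tau_p$, and is real on the real axis. By the Schwarz–Pick lemma, its derivative at $0$ has modulus at most $\tau_p/\tau_{p'}$. Maximizing over $\xi$ gives

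$$\|d\chi\|\le\tau_p/\tau_{p'}\quad\text{on }\mathcal M'.$$

Since $d\chi(x')$ is invertible, $\tau_{p'}$ is finite. We may therefore repeat the construction with the models exchanged. It gives $\chi':\Omega\to\Omega'$ with $\|d\chi'\|\le\tau_{p'}/\tau_p$ on $\mathcal L^Q$. The two maps are mutually inverse near $x$ and $x'$, and hence everywhere.

So $\chi'$ is a similarity from $\mathcal L^Q$ onto $\mathcal M'$. Comparing curvatures shows that $\mathcal M'=\mathcal L^Q$ and that the ratio is one. Finally, $f=f'\circ\chi'$, so $\chi'=T$ almost everywhere. ∎

## D Proof of Theorem 1

If both spectra are analytic, apply Theorem 2. Otherwise apply Proposition 2, and divide the distances on $\mathcal M'$ by $a$.

For every bounded $1$-Lipschitz $\zeta$, the Sobolev function $\zeta\circ T$ has gradient of norm at most one. Take $\zeta=\min(d'(\cdot,q),R)$, with $q$ in a countable dense set and $R\in\mathbb N$. It follows that $T$ has a version that is $1$-Lipschitz on every ball in $U$. This version has Jacobian one and is injective off a null set. By the area formula, it preserves the volume of every measurable subset of $U$.

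A small ball in $U$ is therefore mapped, without loss of volume, into a ball of the same radius. The same holds for $T^{-1}$. So small balls have equal volumes in the two spaces, and their curvatures agree. Hence $\mathcal M'=\mathcal L^Q$ and $a=1$.

The volume of a union of two balls of radius $r$ increases strictly with the distance between their centers, up to distance $2r$. To see this, cut the union along the bisecting hyperplane. The map $T$ sends the union of two small balls about nearby points $x_1,x_2$ into the corresponding union about $Tx_1,Tx_2$, and it preserves volume. Thus $d(Tx_1,Tx_2)\ge d(x_1,x_2)$.

So $T$ preserves distances locally, and near each point it is the restriction of a unique isometry of $\mathcal L^Q$. That isometry is constant on each component of $U$. The identity $f=f'\circ T$ extends to all of $U$ by continuity. ∎

## E Proofs of Corollary 1 and Proposition 1

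**Proof of Corollary 1.** Include the model in $\theta$, and write $\mathbf Y=(y_n)_{n\ge1}$. Let $\theta'$ be a conditionally independent copy of $\theta$ given $\mathbf Y$. The empirical measure of $\mathbf Y$ converges to the data law of both parameters. After conditioning on any pair of models of positive probability, $\theta$ and $\theta'$ are therefore indistinguishable.

By Theorem 1, they almost surely have the same latent space. When it is hyperbolic, they differ by an isometry, and so they give the same value of $\mathbb E[h\mid\theta,y_1,\dots,y_n]$. A random variable that equals a conditionally independent copy of itself is measurable with respect to the conditioning variable. Both quantities are thus functions of $\mathbf Y$, and martingale convergence gives the limits. Without noise, $y_i$ and $f$ almost surely determine $x_i$, by §A.2. ∎

**Proof of Proposition 1.** We use the following form of the Feldman–Hájek theorem [27]. Two centered Gaussian processes have equivalent laws if their reproducing kernel Hilbert spaces coincide, with equivalent norms, and the difference of their covariances lies in the Hilbert tensor square of that space.

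Let $O_1,O_2$ be the two balls. The Matérn covariance is a multiple of the kernel of $(c-\Delta)^{-s}$, where $\Delta$ is the Laplacian, $c>0$ and $s=\nu+Q/2$. Its Hilbert space is therefore $H^s(\mathcal L^Q)$. Smooth cutoffs show that the restriction of this space to $O_1\cup O_2$ is $H^s(O_1)\oplus H^s(O_2)$, with an equivalent norm. The kernel is smooth off the diagonal, so its restriction to $O_1\times O_2$ lies in $H^s(O_1)\otimes H^s(O_2)$.

The joint law of $(f|_{O_1},f|_{O_2})$ is thus equivalent to the product of its marginals. After each ball is identified isometrically with a reference ball, this product does not depend on $r$. The data are generated from the two restrictions by a Markov kernel that does not depend on $r$ either. Hence their laws are equivalent. ∎
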